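# A phase rule and the sharp order of generic optimality conditions in smooth and subanalytic multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider problems with $\ell$ objectives, each the sum of a $C^\infty$ function and a continuous subanalytic function, over a closed subanalytic set of dimension $d$. Smooth constraints with linearly independent active gradients are also covered. After almost every linear perturbation of the objectives, every weak local Pareto minimum is strict of order $\min\{d+1,2\lceil\ell/2\rceil\}$, and this order is optimal for all $\ell,d\ge1$. The bound in $\ell$ is a case of a phase rule. Give multiplicity $2j-1$ to a minimum whose least even order of growth is $2j$. Then, for almost every perturbation, the objective values at which the multiplicities add up to at least $k$ form a set of Hausdorff dimension at most $\ell-k$, which is empty if $k>\ell$. Every list of multiplicities allowed by this rule occurs stably, with the largest allowed dimension.

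**Keywords** Strict local minima · Generic optimality conditions · Linear perturbations · Subanalytic sets

**Mathematics Subject Classification** 90C29 · 90C46 · 32B20

## 1 Introduction

We study how many derivatives are needed to close the gap between necessary and sufficient optimality conditions for a typical program

$$\min\nolimits_C f(x)\quad\text{subject to}\quad x\in X. \tag{1}$$

Here $X\subseteq\mathbb R^n$, $f:X\to\mathbb R^\ell$, and $C\subseteq\mathbb R^\ell$ is a closed, convex, pointed, semialgebraic cone with nonempty interior. Fix $e\in\operatorname{int}C$ and let

$$\Psi_C(y):=\min\{a\in\mathbb R: ae-y\in C\}$$

be the sublinear function of Gerth and Weidner (1990). For the Pareto cone $\mathbb R^\ell_+$ we take $e=(1,\dots,1)$, so that $\Psi_C(y)=\max_k y_k$.

A point $\bar x\in X$ is a *local vector minimum point* if no nearby feasible $x$ satisfies $f(x)-f(\bar x)\in-C\setminus\{0\}$. It is a *weak local minimum point* if $\Psi_C(f(x)-f(\bar x))\ge0$ for all nearby feasible $x$. It is *strict of order $m$* (see Jiménez 2002) if, for some $c>0$,

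$$\Psi_C(f(x)-f(\bar x))\ge c\|x-\bar x\|^m\quad\text{for all }x\in X\text{ near }\bar x. \tag{2}$$

Building on Penot (1999), Bigi (2006) gave a second order sufficient criterion for an arbitrary set $X$ and compared it with the multiplier rule of Wang (1991). He also observed that tests along parabolas need not settle optimality, and that several objectives behave differently from one even without constraints. With one objective, minima that escape second order tests are exceptional: after almost every linear perturbation, all local minima have quadratic growth. This goes back to Spingarn and Rockafellar (1979) for smooth programs, and Drusvyatskiy et al. (2016) proved it for nonsmooth semialgebraic ones. With several objectives it is false.

*Example 1* Let $X=\mathbb R^3$, $C=\mathbb R^3_+$ and

$$f(u_1,u_2,w)=(u_1,\,u_2,\,-u_1-u_2)+(w^4+u_1w+u_2w^2)\,e.$$

The origin is strict of order four and of no smaller order. Changing the sign of $w^4$ destroys optimality, although it preserves the first three derivatives. As Sect. 5 shows, every small linear perturbation of $f$ still has a point of this kind.

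We therefore ask which degeneracies survive when $f$ is replaced by

$$f_A(x):=f(x)+Ax,\qquad A\in\mathbb M:=\mathbb R^{\ell\times n}.$$

We answer this for the following class of problems. Throughout, smooth means $C^\infty$.

**Definition 1** *Problem (1) is admissible if each point of $X$ has an open neighbourhood $U$ and a smooth diffeomorphism $\varphi:V\to U$ such that $\varphi^{-1}(X\cap U)$ is a closed subanalytic subset of $V$ on which $f\circ\varphi=g+h$. Here $g$ is smooth on $V$, and $h$ is continuous with subanalytic graph.*

The class includes smooth or continuous semialgebraic objectives on any closed semialgebraic set, and on any set given by finitely many analytic equations and weak inequalities, with no constraint qualification. It also includes smooth programs whose active constraint gradients are linearly independent, since their feasible sets are locally diffeomorphic to polyhedra.

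Give a weak local minimum point $x$ the *multiplicity* $\nu(x)=2j-1$, where $j$ is the least positive integer such that $x$ is strict of order $2j$. Put $\nu(x)=\infty$ if there is no such integer. For an admissible problem and Lebesgue almost every $A$, we prove that distinct weak local minimum points $x_1,\dots,x_N$ of $f_A$ with a common value always satisfy

$$\nu(x_1)+\dots+\nu(x_N)\le\ell .$$

Moreover, the values at which such a sum reaches $k$ form a set of dimension at most $\ell-k$ (Theorem 1). We call this a phase rule because it has the form of Gibbs' rule as extended to critical phases by Zernike (1949). Under the same assumptions, optimality is equivalent at every point to (2) with

$$m=m(\ell,d):=\min\{d+1,\ 2\lceil\ell/2\rceil\},\qquad d:=\dim X \tag{3}$$

(Theorem 2). Thus order two suffices for one or two objectives, order four for three or four, and so on, whatever the singularities of $X$. Both results are sharp (Theorems 3 and 4).

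The closest multiobjective result that we know is due to Wan (1977); see also Wan (1978) for manifolds with corners, and Propositions 26 and 29 in Lovison and Pecci (2014). For a residual set of smooth maps on a compact $d$-manifold, local Pareto optimality is decided by the derivatives up to order $\min\{d,\ell\}+1$. That proof uses jet transversality, which needs smooth data and the freedom to perturb all Taylor coefficients. Here the data may be singular and only the linear coefficients move. The order (3) is also smaller than Wan's when $\ell$ is even and $\ell\le d$.

Our count of multiplicities owes an idea to the theory of generic projections of smooth varieties (Mather 1973; Ran 1991; Beheshti and Eisenbud 2010). In that theory, first order deformations of a generic projection lift to its special fibres, and multiplication by a linear form then bounds the size of those fibres. Section 2 replaces the algebra of a fibre by an envelope formula along a curve of slowest growth, and uses a penalization to gain one more unit at even orders. Section 3 proves the main theorems, Sect. 4 relates them to multiplier rules, and Sect. 5 proves sharpness.

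## 2 Sensitivity of the growth rate

We call a set or map *definable* if it is globally subanalytic. Compact subanalytic sets and semialgebraic sets are definable. We use the following standard facts (van den Dries and Miller 1996):

- Definability is preserved by first order formulas, and definable selections exist.
- A definable set has a finite partition into definable analytic submanifolds, compatible with finitely many given definable subsets, on which a given definable map is analytic.
- A continuous definable map on a compact set is Hölder continuous.

We also need the Puiseux theorem with parameters (Pawłucki 1984), in the form obtained by cell decomposition and induction on dimension.

**(P)** *Let $Z_0$ be definable, and let $w:Z_0\times(0,1)\to\mathbb R^N$ be definable and bounded on bounded sets. Then $Z_0$ is a countable union of definable analytic submanifolds $Z$, each with an integer $\rho\ge1$ such that $w(z,\tau^\rho)$ agrees, for $\tau>0$ and near $Z\times\{0\}$, with a map analytic on a neighbourhood of $Z\times\{0\}$ in $Z\times\mathbb R$.*

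The penalization requires scalarizing functions more general than $\Psi_C$.

**Definition 2** *A model consists of:*

- *a smooth diffeomorphism $\varphi$ between open subsets of $\mathbb R^n$, with domain $V$, and a smooth map $g:V\to\mathbb R^\ell$;*
- *a compact definable set $Y\subseteq V$ and a continuous definable map $h:Y\to\mathbb R^\ell$;*
- *a definable analytic submanifold $S\subseteq Y$ on which $h$ is analytic;*
- *a locally Lipschitz semialgebraic function $\Psi:\mathbb R^\ell\to\mathbb R$ with $\Psi(0)=0$ and $\Psi(y+ae)=\Psi(y)+a$ for all $y$ and $a$.*

Given a model, $A\in\mathbb M$ and $\bar x\in S$, put

$$F_A:=g+h+A\varphi,\qquad \Delta(p):=F_A(p)-F_A(\bar x),\qquad \psi(p):=\Psi(\Delta(p)).$$

We call $\bar x$ a *minimum point* if $\psi\ge0$ on $Y$ near $\bar x$. Strictness of a given order is defined as in (2), using $\psi$.

Since $g$ and $\varphi$ need not be definable, we pass to Taylor polynomials. Set $r:=2(\ell+n)+2$, and let $\mathcal P$ be the space of polynomial maps $\mathbb R^n\to\mathbb R^\ell$ of degree at most $r$ that vanish at $0$. For $z=(x,P)\in S\times\mathcal P$ and $p\in Y$, let

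$$\Gamma(z,p):=P(p-x)+h(p)-h(x).$$

Define a smooth map $\omega:S\times\mathbb M\to S\times\mathcal P$ by $\omega(x,A):=(x,P)$, where $P(v)$ is $\|v\|^re$ plus the Taylor polynomial of degree $r$ of $v\mapsto(g+A\varphi)(x+v)-(g+A\varphi)(x)$. Then

$$\Gamma(\omega(x,A),p)=F_A(p)-F_A(x)+R(x,A,p), \tag{4}$$

where $R$ is smooth on $V\times\mathbb M\times V$ and

$$R=\|p-x\|^re+O(\|p-x\|^{r+1}),\qquad D_{(x,A)}R=O(\|p-x\|^{r-1}). \tag{5}$$

For $t\in(0,1)$, select definably a minimizer $p(z,t)$ of $\Psi(\Gamma(z,\cdot))$ on $\{p\in Y:\|p-x\|_\infty=t\}$. If this set is empty, take $p(z,t):=x$. Put

$$\mu(z,t):=\Psi\big(\Gamma(z,p(z,t))\big).$$

Apply (P) to $(p,\mu)$ on $S\times\mathcal P$. Partition each resulting manifold into finitely many definable analytic submanifolds compatible with the definable sets

$$\{z:\mu(z,t)=O(t^{i/\rho})\text{ as }t\downarrow0\},\qquad i=0,\dots,\rho r. \tag{6}$$

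We call these countably many manifolds the *strata* of the model. They do not depend on $A$.

Given $\bar x$, $A$ and a stratum $Z$ containing $z=\omega(\bar x,A)$, let $G:T_{\bar x}S\to\mathbb R^\ell$ be the derivative of $F_A|_S$ at $\bar x$, let $J$ be its range, and set

$$\mathcal T:=\{(\xi,B)\in T_{\bar x}S\times\mathbb M:\ D\omega(\bar x,A)(\xi,B)\in T_zZ\}.$$

We say that $\mathcal T$ is *free* if it projects onto $\mathbb M$. Freeness means that, to first order, any change of $A$ can be followed by a motion of $\bar x$ that preserves the stratum.

**Lemma 1** *Let $q$ be an integer with $1\le q\le\ell+n$, and let $\bar x$ be a minimum point that is not strict of order $q$. Let $Z$ be a stratum containing $z=\omega(\bar x,A)$, and write $p(t)=p(z,t)$, $\mu(t)=\mu(z,t)$ and $u(t)=\varphi(p(t))-\varphi(\bar x)$. Then $u(t)/t$ has a nonzero limit as $t\downarrow0$, and*

$$\mu(t)\sim ct^\beta,\qquad \mu'(t)\sim c\beta t^{\beta-1},\qquad c>0,\quad q<\beta\le r. \tag{7}$$

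*Moreover, there are a linear form $s$ on $\mathbb R^n$ and bounded vectors $\theta(t)\in\mathbb R^\ell$ with $\theta(t)\cdot e=1$ such that every $(\xi,B)\in\mathcal T$ satisfies*

$$\theta(t)\cdot Bu(t)=\theta(t)\cdot G\xi-s(\xi)\mu'(t)+o(t^q). \tag{8}$$

*Proof* Since $\bar x$ is not strict of order $q$, it is not isolated in $Y$. By definability, $\|p(t)-\bar x\|_\infty=t$ for all small $t$. From (4) and (5),

$$\Psi(\Gamma(z,p))=\psi(p)+\|p-\bar x\|^r+O(\|p-\bar x\|^{r+1}). \tag{9}$$

Hence $\mu(t)\ge t^r/2$ for small $t$, while $\liminf_{t\downarrow0}\mu(t)/t^q=0$. The Puiseux expansion of $\mu$ now gives (7). In particular, $\mu$ is increasing for small $t$. The expansion of $p$ shows that $(p(t)-\bar x)/t$, and therefore $u(t)/t$, has a nonzero limit. It also shows that some coordinate function or its negative, which we call $s$, satisfies $s(p(t)-\bar x)=t$ for all small $t$.

Fix a small $t$. For $z'=(x',P')\in Z$ near $z$, write $p'=p(z',t)$ and define

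$$w(z'):=\Gamma(z,p')-\Gamma(z',p')+\big[\mu(z',t)-\mu(s(p'-\bar x))\big]e .$$

The terms $h(p')$ cancel, so $w$ is smooth, and $w(z)=0$. Since

$$\Psi(\Gamma(z,p'))\ge\mu(\|p'-\bar x\|_\infty)\ge\mu(s(p'-\bar x)),$$

we have

$$\Psi\big(\Gamma(z',p')+w(z')\big)\ge\mu(z',t)=\Psi(\Gamma(z',p')).$$

Let $K$ be a Lipschitz constant of $\Psi$ on the unit ball. Adding $\varepsilon e$ to the argument on the left gives $K\|w(z')+\varepsilon e\|\ge\varepsilon$ for small $\varepsilon>0$. Let $z'=z'(\varepsilon)$ follow a curve leaving $z$ with velocity $\zeta\in T_zZ$. Dividing by $\varepsilon$ and passing to the limit yields

$$\|Dw(z)\zeta+e\|\ge1/K .$$

Thus $e$ is at distance at least $1/K$ from the range of $Dw(z)$. Consequently there is a vector $\theta(t)$ orthogonal to this range, with $\theta(t)\cdot e=1$ and $\|\theta(t)\|\le K$.

Now take $(\xi,B)\in\mathcal T$ and $\zeta=D\omega(\bar x,A)(\xi,B)$. The function $z'\mapsto s(p(z',t)-x')$ is at most $t$ and equals $t$ at $z$. Therefore $s(D_zp(z,t)\zeta)=s(\xi)$. Also, $\Gamma(z,p)-\Gamma(z',p)$ extends smoothly to all $p\in\mathbb R^n$ and vanishes identically when $z'=z$, so the variation of $p'$ does not contribute to its derivative. The equation $\theta(t)\cdot Dw(z)\zeta=0$ thus reads

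$$\theta(t)\cdot D_z\Gamma(z,p(t))\zeta=D_z\mu(z,t)\zeta-s(\xi)\mu'(t).$$

By (4) and (5), $D_z\Gamma(z,p(t))\zeta=Bu(t)-G\xi+O(t^{r-1})$. By (6), the Puiseux coefficients of $\mu$ with exponent below $\beta$ vanish on all of $Z$, so $D_z\mu(z,t)\zeta=O(t^\beta)$. Both $r-1$ and $\beta$ exceed $q$, which proves (8). □

We shall use (8) for matrices of rank one, $B=ba^{\mathsf T}$. The information it gives is recorded by a subspace of the objective space.

**Definition 3** *Let $\mathcal T$ be free. A subspace $L\subseteq\mathbb R^\ell$ is absorbing if:*

*(i) $G\xi\in L$ whenever $(\xi,0)\in\mathcal T$;*

*(ii) for every $a\in\mathbb R^n$ and every linear map $b\mapsto\xi_b$ with $(\xi_b,ba^{\mathsf T})\in\mathcal T$ for all $b\in\mathbb R^\ell$, some power of the endomorphism $b\mapsto G\xi_b$ has its range in $L$.*

The subspace $J$ is always absorbing. At a minimum point we have $e\notin J$, because a curve in $S$ with velocity $\xi$ satisfying $G\xi=-e$ would make $\psi$ negative. Hence $\operatorname{codim}J\ge1$. Slower growth produces smaller absorbing subspaces.

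**Proposition 1** *Under the assumptions of Lemma 1, suppose that $\mathcal T$ is free. Then $\dim S\ge q$, and there is an absorbing subspace of codimension at least $q$. If there is none of larger codimension, then:*

*(a) $\bar x$ is strict of order $q+1$, and $\psi(p(t))=O(t^{q+1})$;*

*(b) $\mathbb R^\ell=J+\mathbb Re$;*

*(c) $u(t)=\sum_{i=1}^q c_i\sigma(t)^i+o(t^q)$ for some vectors $c_i$ and some function $\sigma$ with $\sigma(t)/t\to1$.*

*Proof* We work with germs of real functions of $t\downarrow0$, modulo those that are $o(t^q)$. Consider the linear spaces

$$W_0:=\{\theta\cdot G\xi-s(\xi)\mu':\xi\in T_{\bar x}S\}\ \subseteq\ W:=\{\theta\cdot y+\lambda\mu':y\in J,\ \lambda\in\mathbb R\}.$$

Freeness and (8) give $(\theta\cdot b)(a\cdot u)\in W_0$ for all $a\in\mathbb R^n$ and $b\in\mathbb R^\ell$. Taking $b=e$ shows that $a\cdot u\in W_0$. Since $(a\cdot u)\mu'=O(t^\beta)=o(t^q)$, we also get $(a\cdot u)W\subseteq W_0$.

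Choose $a$ so that $\sigma:=a\cdot u$ satisfies $\sigma(t)/t\to1$. By induction, $W_0$ contains $\sigma,\sigma^2,\dots,\sigma^q$, and these are linearly independent. Hence $\dim S\ge q$ and $\dim W\ge q$.

Put $L_0:=\mathbb R^\ell$ and, for $i\ge1$,

$$L_i:=\{y\in J:\ \theta\cdot y=\lambda\mu'+O(t^i)+o(t^q)\text{ for some }\lambda\in\mathbb R\}.$$

We claim that $L:=L_{q+1}$ is absorbing. Property (i) is (8) with $B=0$. For (ii), let $a$ be arbitrary. If $b\in L_i$, then $(\theta\cdot b)(a\cdot u)=O(t^{i+1})+o(t^q)$, so (8) gives $G\xi_b\in L_{i+1}$. The $(q+1)$-th power of $b\mapsto G\xi_b$ therefore has its range in $L$.

The map $y\mapsto\theta\cdot y$ sends $J$ onto $W/\mathbb R\mu'$ and has kernel $L$. Consequently

$$\operatorname{codim}L=\operatorname{codim}J+\dim(W/\mathbb R\mu')\ge1+(q-1)=q.$$

Equality forces $\operatorname{codim}J=1$, $W=\operatorname{span}\{\sigma,\dots,\sigma^q\}$, and $\mu'\ne0$ in $W$. The first condition gives (b). The second gives (c), since the components of $u$ lie in $W$. The second and third together show that $\beta-1$ is an integer not exceeding $q$. As $\beta>q$, we get $\beta=q+1<r$, and (a) follows from (9). □

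We next exclude the equality case when $q$ is even. A function that grows like an odd power along a smooth curve must change sign, but the curve $p(t)$ need not have a feasible continuation through $\bar x$. We therefore use a penalty to push it towards $S$.

Let $\kappa\in(0,1]$ be a rational Hölder exponent of $h$, and let $\Pi$ be the orthogonal projection onto $e^\perp$. For rational $\gamma\ge1$, the *penalized model* is obtained by replacing $h$ and $\Psi$ with

$$h_\gamma:=h+\operatorname{dist}(\cdot,S)^{\kappa\gamma}e,\qquad \Psi_\gamma(y):=\Psi(y)+\|\Pi y\|^\gamma .$$

It depends on neither $A$ nor $\bar x$, and it has the same $\omega$, $F_A|_S$, $G$ and $J$ as the original model. Its function $\psi$ is

$$\psi_\gamma(p)=\psi(p)+\|\Pi\Delta(p)\|^\gamma+\operatorname{dist}(p,S)^{\kappa\gamma}, \tag{10}$$

where $\Delta$ still refers to the original model.

**Proposition 2** *Let $q$ be even, $2\le q\le\ell+n$, and let $\bar x$ be a minimum point that is not strict of order $q$. Suppose that each penalized model has a stratum containing $\omega(\bar x,A)$ for which $\mathcal T$ is free. Then one of them has an absorbing subspace of codimension at least $q+1$.*

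*Proof* Suppose not. Call a rational $\gamma\ge1$ *slow* if $\bar x$ is not strict of order $q$ for $\psi_\gamma$. For every slow $\gamma$, statements (a)–(c) of Proposition 1 hold in the corresponding model.

Since $\psi_\gamma-\psi=O(\|p-\bar x\|^{\kappa\gamma})$, every rational $\gamma>q/\kappa$ is slow. If $\gamma$ is slow, (a) shows that each of the three nonnegative terms in (10) is $O(t^{q+1})$ along the curve $p(t)$ of that model. Along the same curve,

$$\psi_{\gamma'}(p(t))=O\big(t^{(q+1)\gamma'/\gamma}\big)\qquad(1\le\gamma'\le\gamma).$$

Hence every rational $\gamma'\in[1,\gamma]$ with $\gamma'>q\gamma/(q+1)$ is slow. After finitely many such steps we find that $\gamma=1$ is slow.

Let $p(t)$ now be the curve for $\gamma=1$. By (a) and (10), $\operatorname{dist}(p(t),S)^\kappa=O(t^{q+1})$. The identity $\Delta=\Pi\Delta+[\psi-\Psi(\Pi\Delta)]e$ also gives $\Delta(p(t))=O(t^{q+1})$.

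Let $\pi$ be the nearest point projection onto $S$. Both $\pi$ and $\Delta\circ\pi$ are smooth near $\bar x$. Since $\Delta$ is $\kappa$-Hölder near $\bar x$,

$$\pi(p(t))=p(t)+O(t^{q+1}),\qquad \Delta(\pi(p(t)))=O(t^{q+1}).$$

With the vectors $c_i$ from (c), define a smooth curve in $S$, for small $\tau$ of either sign, by

$$\eta(\tau):=\pi\Big(\varphi^{-1}\Big(\varphi(\bar x)+\sum_{i=1}^qc_i\tau^i\Big)\Big).$$

Then $\eta(\sigma(t))=\pi(p(t))+o(t^q)$. It follows that $\eta'(0)\ne0$ and $\Delta(\eta(\sigma(t)))=o(t^q)$. As $\Delta\circ\eta$ is smooth, there is $b\in\mathbb R^\ell$ with

$$\Delta(\eta(\tau))=\tau^{q+1}b+O(|\tau|^{q+2}).$$

By (b), we can write $b=G\xi+\lambda e$. The curve $\tilde\eta(\tau):=\pi(\eta(\tau)-\tau^{q+1}\xi)$ lies in $S$, has nonzero velocity at $0$, and satisfies $\Delta(\tilde\eta(\tau))=\lambda\tau^{q+1}e+O(|\tau|^{q+2})$. Therefore

$$\psi_1(\tilde\eta(\tau))=\lambda\tau^{q+1}+O(|\tau|^{q+2}).$$

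By (a), the left side is at least a positive multiple of $|\tau|^{q+1}$ for both signs of $\tau$. This is impossible, because $q+1$ is odd. □

## 3 Phase rule and generic optimality criterion

Freeness will follow from a standard use of Sard's theorem. No transversality to $\Omega$ is assumed in the next lemma.

**Lemma 2** *Let $\Sigma$ be a smooth manifold, let $H$ be a smooth map from $\Sigma\times\mathbb M$ to a Euclidean space, and let $\Omega$ be a submanifold of that space. For almost every $A$ there is a countable family of submanifolds of $\Sigma$ with the following property. Whenever $H(x,A)\in\Omega$, the space*

$$\Theta:=\{(\xi,B):DH(x,A)(\xi,B)\in T_{H(x,A)}\Omega\}$$

*projects onto $\mathbb M$, and $x$ lies on a member of the family whose tangent space at $x$ is $\{\xi:(\xi,0)\in\Theta\}$.*

*Proof* Cover $\Omega$ by countably many open sets in which it is the zero set of a submersion $\chi$, and put $\Phi:=\chi\circ H$. For each subset $I$ of the components of $\Phi$, the points where $\Phi_I=0$ and $D\Phi_I$ is onto form a submanifold $M_I$ of $\Sigma\times\mathbb M$. By Sard's theorem, almost every $A$ is a regular value of all the projections $M_I\to\mathbb M$. Take their fibres over $A$ as the family.

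If $\Phi(x,A)=0$, choose $I$ so that the differentials of the components in $I$ form a basis for the span of the differentials of all components at $(x,A)$. Then $(x,A)\in M_I$, and the tangent space of $M_I$ there is $\ker D\Phi(x,A)=\Theta$. Both assertions follow from the regularity of $A$. □

**Theorem 1** *Let (1) be admissible. For $y\in\mathbb R^\ell$, let $\nu_A(y)$ be the sum of the multiplicities of all weak local minimum points $x$ of $f_A$ on $X$ with $f_A(x)=y$. For almost every $A\in\mathbb M$, we have $\nu_A(y)\le\ell$ for every $y$, and*

$$\dim_{\rm H}\{y\in\mathbb R^\ell:\nu_A(y)\ge k\}\le\ell-k,\qquad k=1,\dots,\ell,$$

*where $\dim_{\rm H}$ denotes Hausdorff dimension.*

*Proof* Cover $X$ by countably many sets $\varphi(O)$, where $\varphi$ is as in Definition 1 and $O$ is an open ball with closure in $V$. Put $Y:=\varphi^{-1}(X\cap U)\cap\operatorname{cl}O$, and partition $Y\cap O$ into finitely many definable analytic submanifolds $S$ on which $h$ is analytic. With $\Psi=\Psi_C$, this gives countably many models. Weak local minimality and strictness of any order at $\varphi(\bar x)$, $\bar x\in S$, are equivalent to the corresponding properties in the model. Add all the penalized models to this collection.

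Consider any finite list of these models, repetitions allowed, with a stratum $Z_i$ chosen in the $i$-th one. Apply Lemma 2 to $\Sigma=S_1\times\dots\times S_N$ and

$$H(\bar x_1,\dots,\bar x_N,A):=\big((\omega_i(\bar x_i,A))_i,\ (F_{i,A}(\bar x_i))_i\big),$$

$$\Omega:=Z_1\times\dots\times Z_N\times\{(y,\dots,y):y\in\mathbb R^\ell\}.$$

There are countably many lists. Fix $A$ outside the union of the exceptional null sets. The lists of length one show that every space $\mathcal T$ associated with $A$ is free.

*Step 1: one point.* Let $x$ be a weak local minimum point of $f_A$. If it were not strict of order $2\lceil\ell/2\rceil$, Proposition 2 would give a subspace of $\mathbb R^\ell$ of codimension greater than $\ell$. Hence $\nu(x)\le\ell$.

Furthermore, for some model and stratum, $x$ has an absorbing subspace of codimension at least $\nu(x)$. If $\nu(x)=1$, take $J$. Otherwise apply Proposition 2 with $q=\nu(x)-1$.

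*Step 2: several points.* Let $x_i=\varphi_i(\bar x_i)$, $i=1,\dots,N$, be distinct weak local minimum points with the same value. Choose models, strata and absorbing subspaces $L_i$ as in Step 1. For this list, $\Theta$ consists of the tuples $(\xi_1,\dots,\xi_N,B)$ such that

$$(\xi_i,B)\in\mathcal T_i\ \text{ for all }i,\qquad G_1\xi_1+Bx_1=\dots=G_N\xi_N+Bx_N. \tag{11}$$

Since $\Theta$ projects onto $\mathbb M$, we can choose solutions $\xi_i$ of (11) that depend linearly on $B$.

Pick $a\in\mathbb R^n$ for which the numbers $a\cdot x_i$ are distinct. For $B=ba^{\mathsf T}$, denote the common vector in (11) by $Qb$. Then $Q$ is an endomorphism of $\mathbb R^\ell$, and the map $b\mapsto G_i\xi_i$ equals $Q-(a\cdot x_i)\mathrm{Id}$. By Definition 3(ii), a power of this map has its range in $L_i$. Hence $L_i^\perp$ lies in the generalized eigenspace of $Q^{\mathsf T}$ for the eigenvalue $a\cdot x_i$. Generalized eigenspaces for distinct eigenvalues are independent, so

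$$\dim(L_1\cap\dots\cap L_N)=\ell-\sum_i\operatorname{codim}L_i\le\ell-\sum_i\nu(x_i). \tag{12}$$

This proves $\nu_A(y)\le\ell$ for every $y$.

*Step 3: dimension.* Suppose that $\nu_A(y)\ge k$, and apply Step 2 to the weak local minimum points with value $y$. By Lemma 2, $(\bar x_1,\dots,\bar x_N)$ lies on a manifold $M$, taken from a countable family independent of $y$, whose tangent space there is given by (11) with $B=0$.

The smooth map $M\to\mathbb R^\ell$ obtained by applying $F_{1,A}$ to the first component takes the value $y$ at this point. By (11) and Definition 3(i), its derivative there has its range in $L_1\cap\dots\cap L_N$. By (12), the rank is at most $\ell-k$.

For a $C^\infty$ map, the image of the set of points of rank at most $\ell-k$ has Hausdorff dimension at most $\ell-k$ (Federer 1969, Theorem 3.4.3). Taking the countable union over all $M$ completes the proof. □

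In particular, at most $\ell$ weak local minimum points share a value. For a single point, we obtain a condition that is both necessary and sufficient.

**Theorem 2** *Let (1) be admissible and let $m=m(\ell,d)$ be given by (3). For almost every $A\in\mathbb M$ and every $\bar x\in X$, the following statements about $f_A$ are equivalent:*

*(a) $\bar x$ is a weak local minimum point;*

*(b) $\bar x$ is a local vector minimum point;*

*(c) $\bar x$ is strict of order $m$.*

*If $f$ is smooth on a neighbourhood of $X$, they are also equivalent to the existence of $c>0$ such that*

$$\Psi_C\Big(\sum_{i=1}^m\frac1{i!}\nabla^if_A(\bar x)(v,\dots,v)\Big)\ge c\|v\|^m\quad\text{for all small }v\in X-\bar x. \tag{13}$$

*Proof* The implications (c) ⇒ (b) ⇒ (a) always hold. Choose $A$ as in the proof of Theorem 1 and assume (a). By Step 1 of that proof, $\bar x$ is strict of order $2\lceil\ell/2\rceil$. If it were not strict of order $d+1$, Proposition 1 would give $\dim S\ge d+1$, although $\varphi(S)\subseteq X$. This proves (c). Finally, (c) and (13) are equivalent by Taylor's formula, because $\Psi_C$ is Lipschitz. □

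The constant and the neighbourhood in (2) and (13) may depend on $A$ and $\bar x$.

## 4 Comparison with second order multiplier rules

Let $C=\mathbb R^\ell_+$ and

$$X=\{x\in\mathbb R^n: c_i(x)\le0,\ i\in I;\ \ c_i(x)=0,\ i\in E\}, \tag{14}$$

with finitely many smooth constraints and smooth objectives. Call $v$ a *descent direction* at $\bar x$ if the derivatives along $v$ of the objectives and of the active inequalities are nonpositive, and those of the equalities vanish.

The sufficient rule of Wang (1991) requires, for each nonzero descent direction $v$, Fritz John multipliers for which the Hessian of the Lagrangian is positive on $v$. As explained in Bigi (2006, Sect. 3), this is equivalent to the unsolvability in $w$, for each such $v$, of the system

$$\begin{cases}\nabla f_k(\bar x)\cdot w+\nabla^2f_k(\bar x)(v,v)\le0&\text{if }\nabla f_k(\bar x)\cdot v=0,\\ \nabla c_i(\bar x)\cdot w+\nabla^2c_i(\bar x)(v,v)\le0&\text{if }i\in I,\ c_i(\bar x)=\nabla c_i(\bar x)\cdot v=0,\\ \nabla c_i(\bar x)\cdot w+\nabla^2c_i(\bar x)(v,v)=0&\text{if }i\in E.\end{cases} \tag{15}$$

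The lowest cases of the phase rule measure how far this condition is from being necessary.

**Corollary 1** *In this setting, suppose that the active constraint gradients are linearly independent at every feasible point. For almost every $A$, the following hold for $f_A$.*

*(a) If $\ell\le2$, the rule characterizes the local vector minimum points.*

*(b) If $\ell\ge3$, the values of the weak local minimum points at which the rule fails form a set of Hausdorff dimension at most $\ell-3$. Each such value is attained by at most $\ell-2$ weak local minimum points.*

*Proof* The problem is admissible. By Theorem 1, it suffices to verify the rule at a point $\bar x$ that is strict of order two, since all other weak local minimum points have multiplicity at least three.

Suppose that (15), written for $f_A$, has a solution $w$ for some nonzero descent direction $v$. Using the active constraints as part of a coordinate system, we find a curve

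$$x(t)=\bar x+tv+\tfrac12t^2w+o(t^2)$$

along which each active constraint equals

$$t\,\nabla c_i(\bar x)\cdot v+\tfrac12t^2\big[\nabla c_i(\bar x)\cdot w+\nabla^2c_i(\bar x)(v,v)\big].$$

The curve is feasible for small $t>0$, and the increment of every objective along it is at most $o(t^2)$. This contradicts (2) with $m=2$. □

## 5 The unconstrained and polyhedral cases

The bounds above are already attained by polynomial objectives with no constraints, or with sign constraints only. The examples are built from the classical unfoldings of powers of one variable (see Arnold et al. 1985).

**Theorem 3** *Let $C$ be any cone as in (1), and let $\nu_1,\dots,\nu_N$ be odd positive integers with sum $k\le\ell$. There is a polynomial map $f:\mathbb R^\ell\to\mathbb R^\ell$ with the following property. For $X=\mathbb R^\ell$ and every $A$ near $0$, there is a nonempty manifold of dimension $\ell-k$ each of whose points is the common value of $N$ distinct local vector minimum points of $f_A$ with multiplicities $\nu_1,\dots,\nu_N$.*

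*Proof* Choose a linear hyperplane $H$ with $H\cap C=\{0\}$, and $c>0$ with $\Psi_C(u)\ge2c\|u\|$ on $H$. Let $u_1,\dots,u_{\ell-1}$ be linear coordinates on $H$. On $H\times\mathbb R\cong\mathbb R^\ell$, define

$$f(u,w):=u+P(u,w)e,\qquad P(u,w):=\prod_{i=1}^N(w-w_i^0)^{\nu_i+1}+\varepsilon\sum_{j=1}^{k-1}u_jw^j .$$

Here $w_i^0:=i-1$, and $\varepsilon>0$ is chosen so that $\|\nabla_uP(0,w_i^0)\|<c$ for all $i$. When $N=1$, any $\varepsilon>0$ will do.

For small $A$, take the $H$-component $U$ of $f_A$ as a new variable in place of $u$. This is a linear change of coordinates, after which $f_A=U+P_A(U,w)e$. The polynomial $P_A$ depends smoothly on $A$, and $P_0=P$. Consider the $k+N$ equations

$$P_A(U,w_i)=b,\qquad \partial_w^jP_A(U,w_i)=0\qquad(1\le j\le\nu_i,\ 1\le i\le N). \tag{16}$$

They hold at $A=0$, $U=0$, $b=0$, $w_i=w_i^0$.

Their Jacobian there with respect to $(b,U_1,\dots,U_{k-1},w_1,\dots,w_N)$ is nonsingular. Indeed, if $(\dot b,\dot U,\dot w)$ is in its kernel, the polynomial $\varepsilon\sum_{j=1}^{k-1}\dot U_jw^j-\dot b$ vanishes to order at least $\nu_i$ at each $w_i^0$. Its degree is less than $k$, so it is zero. The equations with $j=\nu_i$ then give $\dot w_i=0$.

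By the implicit function theorem, for each small $A$ the solutions of (16) near the given one are parametrized by $U_k,\dots,U_{\ell-1}$. Their values $U+be$ form a manifold of dimension $\ell-k$.

Let $(\bar U,b,w_1,\dots,w_N)$ be such a solution. Near $w_i$ we have $P_A(\bar U,w)-b=a_i(w)(w-w_i)^{\nu_i+1}$ with $a_i(w_i)>0$. Since $\|\nabla_UP_A\|<c$ near $(\bar U,w_i)$,

$$\Psi_C\big(f_A(U,w)-f_A(\bar U,w_i)\big)\ge c\|U-\bar U\|+a_i(w)(w-w_i)^{\nu_i+1} \tag{17}$$

near that point, with equality when $U=\bar U$. As $\nu_i+1$ is even, the point is strict of order $\nu_i+1$ and of no smaller order. □

Example 1 is the case $N=1$, $\nu_1=\ell=3$. When $N=1$, the proof up to and including (17) is also valid for even $\nu_1$. We use this to attain the order (3) in every dimension.

**Theorem 4** *Let $C=\mathbb R^\ell_+$, $d\ge1$ and $m=m(\ell,d)$. There are a polyhedron $X$ of dimension $d$ and a polynomial map $f$ such that, for every $A$ near $0$, $f_A$ has a local vector minimum point that is not strict of any order below $m$. Moreover, some polynomial map has the same derivatives as $f_A$ up to order $m-1$ at that point, but has no weak local minimum there.*

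*Proof* Put $k:=m-1$. Then $1\le k\le\min\{d,\ell\}$, and $k<\ell$ if $k$ is even. Start from the map of the preceding proof, with $k$ variables, $k$ objectives, the cone $\mathbb R^k_+$, $N=1$ and $\nu_1=k$. Append $\ell-k$ objectives equal to $-w$. Then introduce variables $x'\in\mathbb R^{d-k}_+$ and add $\sum_ix_i'$ to every objective. Thus $X=\mathbb R^k\times\mathbb R^{d-k}_+$.

For small $A$, apply (16) to the first $k$ objectives on $\{x'=0\}$. This gives a point $(\bar U,\bar w,0)$. Write $\delta U=U-\bar U$ and $\delta w=w-\bar w$. Every perturbed objective is strictly increasing in each $x_i'$, so it suffices to check optimality on $\{x'=0\}$.

For small $(\delta U,\delta w)\ne0$, the right side of (17) is positive if $k$ is odd, if $\delta w\ge0$, or if $|\delta w|\le\|\delta U\|$. In the remaining case, $k<\ell$ and $\delta w<-\|\delta U\|$. An appended objective then has increment

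$$-\delta w+O(\|A\|)\,(\|\delta U\|+|\delta w|)>0.$$

Hence $(\bar U,\bar w,0)$ is a local vector minimum point.

On the half-line $\delta U=0$, $x'=0$, $\delta w>0$, the first $k$ increments equal $a_1(w)(\delta w)^m$ and the others are negative. Therefore (2) fails for every order below $m$. Finally, subtract $K(w-\bar w)^me$ from $f_A$, with $K>a_1(\bar w)$. This preserves all derivatives of order below $m$ at the point and makes every objective decrease along the half-line. □
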